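\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\indc}{\mathds{1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\asp}{\asymp_{\mathrm{p}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
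\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Cube-root asymptotics of cross-validation\\ in fairness-aware functional classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fair Functional Linear Discriminant Analysis classifier (Fair-FLDA) of Hu, Xue, Lin and Yu is analysed at a truncation level that depends on the unknown smoothness, and is implemented at the level that minimises the cross-validated misclassification error. In this paper, we determine which level cross-validation selects. Suppose that the squared truncation bias decays like $J^{-r}$, so that the best level is of order $n^{1/(r+1)}$. We show that cross-validation attains the best rate if and only if $r\le2$. For $r>2$, the fairness-aware excess risk is of exact order $n^{-2/3}$, however smooth the model is. When the sensitive groups are tuned separately, each is given of order $n^{2/(3r)}$ components or of order $n^{1/3}$ components, independently and with limiting probability one half each. The optimal order is selected with vanishing probability. The limit law is that of the minimiser of $|x|+W(x)$, where $W$ is a two-sided fractional Brownian motion with Hurst index $1/4$. Imposing the fairness constraint during validation changes only the constants. Validating Fisher's quadratic criterion instead restores the best rate for every $r>0$.
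\end{abstract}

\section{Introduction}

Classifiers for functional data are commonly built from finitely many principal component scores. The number of scores is usually chosen by cross-validating the misclassification error \citep[e.g.][]{delaigle2012,dai2017,kraus2019}. This choice is appealing, because it is made with the loss by which the classifier will be judged.

Building on the Bayes optimal fair classifiers of \citet{zeng2024}, \citet{hu2025} brought fairness constraints to functional classification and proposed the Fair-FLDA algorithm. Let the eigenvalues decay like $j^{-\alpha}$ and the coefficients of the mean difference like $j^{-\beta}$, and put $r=2\beta-\alpha-1$. Their Corollary~6 shows that, for $\beta\ge(3\alpha+2)/2$, truncation at $J\asymp n^{1/(r+1)}$ gives a fairness-aware excess risk of order $n^{-r/(r+1)}$. In their experiments, $J$ is instead selected by five-fold cross-validation of the error of the unconstrained classifier. We ask which level this selects, and whether the implemented classifier has the rate of the analysed one.

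For quadratic losses, cross-validation over nested models is well understood. It is asymptotically efficient under broad conditions \citep[e.g.][]{li1987}, and in density estimation its curve near the optimum is a convex function plus a time-changed Brownian motion \citep{maillard2021}. Less is known for the zero-one loss. Central limit theorems describe the estimated error of a single classifier \citep[e.g.][]{austern2020}. Oracle inequalities for hold-out selection \citep[Section~8.5]{massart2007} have a remainder of order $n^{-2/3}$, up to logarithms, under the margin condition satisfied by Gaussian models. Matching lower bounds for aggregation \citep[e.g.][]{lecue2007} use candidates and distributions chosen adversarially for each $n$. They do not say whether the remainder is incurred along the truncation path of a fixed distribution.

The closest work is \citet{hall2005}; see also \citet{ghosh2008}. For univariate kernel classifiers, they point out that minimising the leave-one-out error does not estimate the optimal bandwidths with relative consistency, because the criterion is governed by the few places where the two densities cross. The same scarcity of informative observations drives the cube-root asymptotics of \citet{chernoff1964} and \citet{kim1990}, and it drives our results. To our knowledge, neither the limit law of a model dimension selected with the zero-one loss nor the phase transition below has been obtained before, with or without fairness constraints.

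\subsection{List of contributions}

Firstly, we locate a sharp phase transition at $r=2$, that is, at $\beta=(\alpha+3)/2$. Up to this point, cross-validation attains the rate of the best truncation level. Beyond it, the fairness-aware excess risk is of exact order $n^{-2/3}$ for \emph{every} fixed distribution in the model. This includes the whole range $\beta\ge(3\alpha+2)/2$, and remains true if the fair classifier is validated in place of the unconstrained one.

Secondly, we find the limit law of the selected level. The underfitted and the overfitted classifiers form the two halves of a single fractional Brownian motion with Hurst index $1/4$. As a result, $\log\wh J/\log n$ has a two-point limit distribution, and neither point is the optimal exponent. With separate tuning of the groups, the two probabilities are exactly one half, whatever the model parameters and the number of folds.

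Finally, we show that validating Fisher's quadratic criterion within each group removes the defect, with one choice of levels serving all three disparity measures and all tolerances. These results rest on an expansion of the fairness-aware excess risk, with exact constants, that is uniform over truncation levels up to $o(n)$.

\medskip
\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, $x^+=x\vee0$ and $x^-=(-x)\vee0$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of an operator. The distribution of the data is fixed as $n\to\infty$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on it. For $X_n\ge0$, we write $X_n\asp a_n$ if both $X_n/a_n$ and $a_n/X_n$ are $\Op(1)$. Convergence in distribution is written $\rightsquigarrow$.

\section{Cross-validated fair functional classifier}

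We recall the model in Section~\ref{sec:setup} and describe the tuned classifier in Section~\ref{sec:alg}.

\subsection{Problem setup}\label{sec:setup}

We observe independent copies $(X_i,A_i,Y_i)$, $i\in[n]$, of a curve $X\in L^2([0,1])$, a sensitive feature $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Let $\pi_{a,y}=\prob(A=a,Y=y)$ and $\pi_a=\pi_{a,0}+\pi_{a,1}$. Given $(A,Y)=(a,y)$, the curve has the Gaussian law $P_{a,y}$ with mean $\mu_{a,y}$ and covariance operator $K_a$, whose eigenpairs are $(\lambda_{a,j},\phi_{a,j})$. Put
\[
m_a=\mu_{a,1}-\mu_{a,0},\qquad u_{a,j}=\frac{\ip{m_a}{\phi_{a,j}}}{\sqrt{\lambda_{a,j}}},\qquad \Delta_a^2=\sum_{j\ge1}u_{a,j}^2,\qquad B_a(J)=\sum_{j>J}u_{a,j}^2 .
\]
A classifier $f$ has misclassification error $R(f)$ and disparity
\[
\D(f)=\sum_{a\in\{0,1\}}\Big\{s_a\int f(x,a)\,\mathrm{d}P_{a,1}(x)+b_a\int f(x,a)\,\mathrm{d}P_{a,0}(x)\Big\}.
\]
We consider the disparity of opportunity, the predictive disparity and the demographic disparity. For these, $(s_a,b_a)$ is $2a-1$ times $(1,0)$, $(0,1)$ and $(\pi_{a,1},\pi_{a,0})/\pi_a$, respectively. As in Algorithm~1 of \citet{hu2025}, the coefficients are treated as given.

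Let $p_{a,0}(\tau)=\pi_{a,0}+\tau b_a$ and $p_{a,1}(\tau)=\pi_{a,1}-\tau s_a$, and let $\mathcal T\ni0$ be the open interval on which all four are positive. For $\tau\in\mathcal T$, define
\[
t_a(\tau)=\log\frac{p_{a,0}(\tau)}{p_{a,1}(\tau)},\qquad g_\tau(x,a)=\indc\Big\{\log\frac{\mathrm{d}P_{a,1}}{\mathrm{d}P_{a,0}}(x)>t_a(\tau)\Big\},\qquad \D(\tau)=\D(g_\tau).
\]
By Theorem~2 and Lemma~9 of \citet{hu2025}, there is a point $\tau^\star_\delta\in\mathcal T$ of smallest modulus with $|\D(\tau)|\le\delta$, and $f^\star_\delta=g_{\tau^\star_\delta}$ minimises $R(f)$ subject to $|\D(f)|\le\delta$. Their fairness-aware excess risk is
\[
d_E(f,f^\star_\delta)=R(f)-R(f^\star_\delta)+\tau^\star_\delta\{\D(f)-\D(f^\star_\delta)\}\ge0 .
\]
It is the ordinary excess risk when $\tau^\star_\delta=0$, in particular when $\delta=\infty$.

\subsection{Fair-FLDA with a cross-validated truncation level}\label{sec:alg}

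From a training set, compute the class frequencies $\wh\pi_{a,y}$, the sample means $\wh\mu_{a,y}$ and $\wh m_a=\wh\mu_{a,1}-\wh\mu_{a,0}$. Let $\wh K_a$ be the average of the two unbiased sample covariance operators in group $a$, weighted by the class sizes, with eigenpairs $(\wh\lambda_{a,j},\wh\phi_{a,j})$. Define
\[
\wh w_{a,J}=\sum_{j=1}^J\frac{\ip{\wh m_a}{\wh\phi_{a,j}}}{\wh\lambda_{a,j}}\,\wh\phi_{a,j},\qquad
\wh\eta_{a,J}(x)=\exp\Big\langle \wh w_{a,J},\,x-\frac{\wh\mu_{a,0}+\wh\mu_{a,1}}2\Big\rangle .
\]
For truncation levels $\bJ=(J_0,J_1)$, let
\[
\wh g_\tau(x,a)=\indc\{(\wh\pi_{a,1}-\tau s_a)\,\wh\eta_{a,J_a}(x)>\wh\pi_{a,0}+\tau b_a\}.
\]
Let $\wh\D$ be the disparity computed with the empirical class distributions of a disjoint calibration set. Fair-FLDA at tolerance $\delta$ is $\wh g_{\wh\tau}$, where $\wh\tau$ is the point of smallest modulus with $|\wh\D(\wh g_\tau)|\le\delta$. If the infimum is not attained, we take a point within $1/n$ of it and before the next jump of $\tau\mapsto\wh\D(\wh g_\tau)$.

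\begin{algorithm}[ht]
\caption{Cross-validated Fair-FLDA.}\label{alg:cv}
\begin{algorithmic}
\Require Folds $I_1,\dots,I_V$ partitioning $[n]$, candidate set $\mathcal J_n$, tolerances $\delta,\delta^\cv\in(0,\infty]$.
\State \textbf{S1.} For $k\in[V]$ and $\bJ\in\mathcal J_n$, let $\wh f^{(k)}_{\bJ}$ be Fair-FLDA trained on $[n]\setminus I_k$ and calibrated on $I_k$ at tolerance $\delta^\cv$.
\State \textbf{S2.} Let $\wh\bJ=(\wh J_0,\wh J_1)$ be any minimiser over $\mathcal J_n$ of
\[
\CV(\bJ)=\sum_{k=1}^V\sum_{i\in I_k}\indc\{\wh f^{(k)}_{\bJ}(X_i,A_i)\ne Y_i\}.
\]
\Ensure $\wh f_{\wh\bJ}$, where $\wh f_{\bJ}$ is Fair-FLDA trained on $\wt n$ observations and calibrated on the others at tolerance $\delta$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:cv}, the tolerances and $V\ge2$ are fixed, the splits do not depend on the data, $|I_k|/n\to1/V$ and $\wt n/n\to\wt q\in(0,1)$. We write $q=1-1/V$. We consider \emph{common tuning}, $\mathcal J_n=\{(J,J):J\in[\bar J]\}$, and \emph{separate tuning}, $\mathcal J_n=[\bar J]^2$. The upper limit $\bar J$ is deterministic and satisfies
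\[
n^{1/3}\vee n^{1/(r+1)}\ll\bar J\ll n,
\]
for example $\bar J=\lfloor n/\log n\rfloor$. When $\delta^\cv=\infty$, no calibration takes place in \textbf{S1} and the unconstrained classifier is validated. This is the rule of \citet[Section~4.1]{hu2025}.

\section{Theoretical properties}\label{sec:theory}

We present the phase transition in Theorem~\ref{thm:rate}, the limit law in Theorem~\ref{thm:limit} and Corollary~\ref{cor:coin}, and a remedy in Theorem~\ref{thm:fisher}. We begin with the assumptions.

\begin{assumption}[Class probabilities]\label{a:prob}
For all $a,y\in\{0,1\}$, $\pi_{a,y}>0$.
\end{assumption}

\begin{assumption}[Gaussian processes]\label{a:gp}
There are $C>0$, $\alpha>1$ and $\beta$, with $r=2\beta-\alpha-1>0$, such that the following hold for $a\in\{0,1\}$ and $j\ge1$.
\begin{enumerate}[label=\textbf{\alph*.}]
\item (Covariance.) $\lambda_{a,j}\le Cj^{-\alpha}$ and $\lambda_{a,j}-\lambda_{a,j+1}\ge C^{-1}j^{-\alpha-1}$.
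\item (Signal.) $m_a$ is a non-zero element of the reproducing kernel Hilbert space of $K_a$.
\item (Mean difference.) $|\ip{m_a}{\phi_{a,j}}|\le Cj^{-\beta}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Exact decay]\label{a:exact}
For $a\in\{0,1\}$, $J^rB_a(J)\to\gamma_a\in(0,\infty)$ as $J\to\infty$.
\end{assumption}

Assumptions~\ref{a:prob} and~\ref{a:gp} are those of \citet{hu2025}, with the spacing condition in the form used by \citet{hall2007}. They imply $\lambda_{a,j}\asymp j^{-\alpha}$, $u_{a,j}^2\lesssim j^{-r-1}$ and $B_a(J)\lesssim J^{-r}$. Assumption~\ref{a:exact} says that $r$ is the actual smoothness and not merely a lower bound for it. It is imposed only where stated.

For $\tau\in\mathcal T$, define the constants
\begin{gather*}
\omega_a(\tau)=\frac{p_{a,0}(\tau)}{2\Delta_a}\,\varphi\Big(\frac{\Delta_a}2+\frac{t_a(\tau)}{\Delta_a}\Big),\qquad
\nu_a(\tau)=\sqrt{\frac8\pi}\;\omega_a(\tau)\Big\{\frac{p_{a,0}(\tau)}{\pi_{a,0}}+\frac{p_{a,1}(\tau)}{\pi_{a,1}}\Big\},\\
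\kappa_a=\frac1{\pi_{a,0}}+\frac1{\pi_{a,1}}+\frac{\Delta_a^2}{\pi_a}.
\end{gather*}
Write $\omega_a^\star=\omega_a(\tau^\star_\delta)$, and let $t_a^\cv,\omega_a^\cv,\nu_a^\cv$ be the values at $\tau^\cv=\tau^\star_{\delta^\cv}$. Finally, let
\[
\varrho_a(J)=B_a(J)+\frac{\kappa_aJ}{qn},\qquad
\mathcal Q(\bJ)=\sum_a\omega_a^\cv\varrho_a(J_a),\qquad
e(\bJ)^2=\sum_a\Big\{B_a(J_a)+\frac{J_a}n\Big\}+n^{-2/3}.
\]

\begin{proposition}[Risk expansion]\label{prop:risk}
Suppose that Assumptions~\ref{a:prob} and~\ref{a:gp} hold, and that either $r>2$ or Assumption~\ref{a:exact} holds. Let $\bJ\in[\bar J]^2$ depend on the data in any way, with $e(\bJ)=\op(1)$. Then $|\D(\wh f_{\bJ})|\le\delta+\Op(\sqrt{\log(n)/n})$ and
\[
d_E(\wh f_{\bJ},f^\star_\delta)=\sum_{a\in\{0,1\}}\omega^\star_a\Big\{B_a(J_a)+\frac{\kappa_aJ_a}{\wt n}\Big\}+\op\{e(\bJ)^2\}.
\]
Under Assumption~\ref{a:exact}, the term $n^{-2/3}$ may be deleted from $e(\bJ)^2$.
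\end{proposition}

The proof is in Appendix~\ref{app:risk}. At $\tau=0$, the cost $\omega_a\kappa_a/\wt n$ of each additional component is the one found by \citet{efron1975} in fixed dimension. Under Assumption~\ref{a:exact}, the best levels are of order $n^{1/(r+1)}$ and give the rate $n^{-r/(r+1)}$. The bounds of \citet{hu2025} require $J^{2\alpha+2}\lesssim n$, and hence $J\ll n^{1/4}$. We need the larger range because cross-validation does not stay within theirs.

\begin{theorem}[Phase transition]\label{thm:rate}
Suppose that Assumptions~\ref{a:prob} and~\ref{a:gp} hold, and consider Algorithm~\ref{alg:cv} with common or separate tuning.
\begin{enumerate}
\item If $r\le2$ and Assumption~\ref{a:exact} holds, then
\[
\wh J_a\asp n^{1/(r+1)}\qquad\text{and}\qquad d_E(\wh f_{\wh\bJ},f^\star_\delta)\asp n^{-r/(r+1)}.
\]
If moreover $r<2$, then $\mathcal Q(\wh\bJ)/\min_{\mathcal J_n}\mathcal Q\to1$ in probability.
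\item If $r>2$, then
\[
d_E(\wh f_{\wh\bJ},f^\star_\delta)\asp n^{-2/3}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} is proved in Appendix~\ref{app:main}. Its second part holds for each distribution in the model, even when $m_a$ is a multiple of the first eigenfunction. Since $\beta\ge(3\alpha+2)/2$ implies $r>3$, the rate $n^{-r/(r+1)}$ that \citet{hu2025} establish in this range is never attained with the cross-validated level. This does not contradict their theory, which concerns a deterministic level. The disparity remains controlled, by Proposition~\ref{prop:risk}.

To describe the selected level, we measure position along the truncation path by the variance \emph{minus} the squared bias,
\[
T_a(J)=n^{2/3}\Big\{\frac{\kappa_aJ}{qn}-B_a(J)\Big\}.
\]
This is strictly increasing in $J$. Let $W,W_0,W_1$ be independent two-sided fractional Brownian motions with Hurst index $1/4$. That is, they are continuous centred Gaussian processes on $\R$ with $W(0)=0$ and $\E\{W(x)-W(x')\}^2=|x-x'|^{1/2}$. Put
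\[
\Psi(x_0,x_1)=\sum_{a\in\{0,1\}}\big\{\omega_a^\cv|x_a|+\sqrt{\nu_a^\cv}\,W_a(x_a)\big\}.
\]

\begin{theorem}[Limit law]\label{thm:limit}
Suppose that Assumptions~\ref{a:prob}--\ref{a:exact} hold with $r>2$. Let $\Gamma=\R^2$ for separate tuning, and
\[
\Gamma=\{x(\kappa_0,\kappa_1):x\ge0\}\cup\{-x(\gamma_0,\gamma_1):x\ge0\}
\]
for common tuning. Almost surely, $\Psi$ has a unique minimiser $(\xi_0,\xi_1)$ on $\Gamma$, and $\xi_0\xi_1\ne0$. Moreover, jointly,
\[
\big(T_0(\wh J_0),T_1(\wh J_1)\big)\rightsquigarrow(\xi_0,\xi_1),\qquad
n^{2/3}d_E(\wh f_{\wh\bJ},f^\star_\delta)\rightsquigarrow\sum_{a\in\{0,1\}}\omega_a^\star\Big(\xi_a^-+\frac q{\wt q}\,\xi_a^+\Big).
\]
\end{theorem}

\begin{corollary}[Underfitting and overfitting]\label{cor:coin}
Suppose that the conditions of Theorem~\ref{thm:limit} hold.
\begin{enumerate}
\item Let $U_0,U_1$ be independent copies of
\[
U=\argmin_{x\in\R}\{|x|+W(x)\},
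\]
and let $\sigma_a=\{\nu_a^\cv/(\omega_a^\cv)^2\}^{2/3}$. With separate tuning, jointly over $a\in\{0,1\}$,
\[
\Big(\frac{\wh J_a}{n^{1/3}},\ \frac{n^{2/3}}{\wh J_a^{\,r}}\Big)\rightsquigarrow\Big(\frac{q\sigma_a}{\kappa_a}U_a^+,\ \frac{\sigma_a}{\gamma_a}U_a^-\Big).
\]
In particular, $\log\wh J_0/\log n$ and $\log\wh J_1/\log n$ converge jointly to independent random variables, each equal to $2/(3r)$ or $1/3$ with probability $1/2$.
\item With common tuning, $\log\wh J_0/\log n$ converges to a distribution on $\{2/(3r),1/3\}$ that gives positive mass to both points. The masses are $1/2$ if $\gamma_0/\kappa_0=\gamma_1/\kappa_1$.
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:main} and~\ref{app:coin}. For $r>2$ we have $2/(3r)<1/(r+1)<1/3$, so the selected level misses the optimal one by a power of $n$ in either case. With separate tuning, the two groups receive models of different orders of magnitude with limiting probability one half, even if their distributions are identical.

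The mechanism is as follows. A score at distance $\epsilon$ from the optimal one makes about $n\epsilon^2$ additional errors on average. It relabels about $n\epsilon$ validation curves, which adds noise of size $\sqrt{n\epsilon}$. The two balance at $\epsilon\asymp n^{-1/3}$. For $r>2$ the truncation path is at this distance twice, first through bias and later through variance. In between, the classifiers are better, but they relabel too few curves to beat the luckiest of their competitors. The increments of the path are nearly orthogonal, so two levels are at a distance proportional to $|T_a(J)-T_a(J')|^{1/2}$. The variance of the difference of their error counts is proportional to this distance, which gives the Hurst index $1/4$. This way of producing the index is known from colliding particles and from currents of independent random walks \citep{harris1965,durr1985,seppalainen2005}. Here the particles are the validation scores and time is the truncation level.

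\begin{remark}[Variants]
Restricting the search does not help as long as the underfitted range is retained. Under the conditions of Theorem~\ref{thm:limit}, if $n^{2/(3r)}\ll\bar J\ll n^{1/3}$, the same proof applies with $\Gamma$ replaced by $\Gamma\cap(-\infty,0]^2$, and the rate is still $n^{-2/3}$. The risk statements also hold for the cross-fitted average of two classifiers used by \citet{hu2025}, with $\wt q=1/2$, because $d_E(\cdot,f^\star_\delta)$ is affine.
\end{remark}

The defect can be removed by validating a smooth criterion. We use the quadratic objective that defines Fisher's direction \citep[e.g.][]{kraus2019}. Let $\wh w^{(k)}_{a,J}$ be computed from $[n]\setminus I_k$, and let $\check m^{(k)}_a$ and $\check K^{(k)}_a$ be the versions of $\wh m_a$ and $\wh K_a$ computed from $I_k$. Define
\[
\check J_a\in\argmin_{J\in[\bar J]}\sum_{k=1}^V\Big\{\ip{\wh w^{(k)}_{a,J}}{\check K^{(k)}_a\wh w^{(k)}_{a,J}}-2\ip{\wh w^{(k)}_{a,J}}{\check m^{(k)}_a}\Big\},\qquad\check\bJ=(\check J_0,\check J_1).
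\]

\begin{theorem}[Validation with Fisher's criterion]\label{thm:fisher}
Suppose that Assumptions~\ref{a:prob}--\ref{a:exact} hold, with any $r>0$. Then
\[
\check J_a=\{1+\op(1)\}\Big(\frac{r\gamma_aqn}{\kappa_a}\Big)^{1/(r+1)}\qquad\text{and}\qquad d_E(\wh f_{\check\bJ},f^\star_\delta)\asp n^{-r/(r+1)}.
\]
If $\wt q=q$, then $d_E(\wh f_{\check\bJ},f^\star_\delta)=\{1+\op(1)\}\min_{\bJ}\sum_a\omega_a^\star\varrho_a(J_a)$.
\end{theorem}

The proof is in Appendix~\ref{app:fisher}. The rule uses neither $\D$ nor $\delta$. Nothing is lost by this, because fairness enters Proposition~\ref{prop:risk} only through the weights $\omega_a^\star$, which do not affect the best level within a group.

\section{Conclusion}

In this paper, we have determined the behaviour of Fair-FLDA when its truncation level is chosen by the cross-validated misclassification error. The rule is rate optimal among truncation levels for $r\le2$. For smoother models it alternates at random between underfitting and overfitting, and its rate stops at $n^{-2/3}$. Taking $\delta=\delta^\cv=\infty$ gives the same conclusions for ordinary functional linear discriminant analysis.

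There are several limitations and possible extensions. Firstly, the results are asymptotic, and the powers $n^{2/(3r)}$ and $n^{1/3}$ separate slowly when $r$ is close to $2$. The simulations of \citet{hu2025} have $\alpha=2$ and $\beta\le2$, below the transition. Secondly, when the constraint is active, $R(\wh f)-R(f^\star_\delta)$ contains a further term from the sampling error of the calibration, which our limit laws do not describe. Finally, we have kept the number of folds fixed. Leave-one-out validation would require uniform control of the dependence between a growing number of folds, and we leave it open.

\newpage
\appendix
\section*{Appendices}

Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:theory}. The lemmas on thresholds and validation errors are in Appendix~\ref{app:aux}, those on the estimated directions are in Appendix~\ref{app:fda}, and quoted results are in Appendix~\ref{app:tech}. Throughout, Assumptions~\ref{a:prob} and~\ref{a:gp} hold, together with $r>2$ or Assumption~\ref{a:exact}. We write $\ell_n=\sqrt{\log(n)/n}$, and ``w.h.p.'' means with probability tending to one.

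\medskip\noindent\textbf{Conditioning.} By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely each of the finitely many index sets $I$ in Algorithm~\ref{alg:cv} contains $\pi_{a,y}|I|+O(\sqrt n\log n)$ observations of class $(a,y)$. We condition on a sequence of pairs $(A_i,Y_i)$ with this property. The unconditional statements follow by dominated convergence. The curves of the two groups are now independent, and we drop the index $a$ when working in one group.

\medskip\noindent\textbf{Coordinates.} Identify the closed span of the $\phi_j$ with $\ell^2$, and let $\Pi_J$ be the projection on the first $J$ coordinates. Then
\[
X_i-(\mu_0+\mu_1)/2=K^{1/2}Z_i,\qquad Z_i=(Y_i-1/2)u+g_i,
\]
where the $g_i$ are independent sequences of independent standard normal variables. For $v\in\ell^2$, $\ip v{g_i}$ denotes the almost surely convergent series. The true log-likelihood ratio is $\ip uZ$. If $\bar g_y$ is the mean of the $g_i$ over class $y$ of a training set, then
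\[
\log\wh\eta_J(X)=\ip{\wh v_J}Z-\wh c_J,\qquad\wh v_J=K^{1/2}\wh w_J,\qquad\wh c_J=\ip{\wh v_J}{\bar g_0+\bar g_1}/2 .
\]

\medskip\noindent\textbf{Half-spaces.} For $\theta=(v,c)\in\ell^2\times\R$, let $f_\theta=\indc\{\ip vZ>c\}$ and $|\theta|=\|v\|+|c|$. For $\tau\in\mathcal T$, let $\theta^\tau=(u,t(\tau))$ and
\[
L^\tau(f)=p_0(\tau)P_0(f=1)+p_1(\tau)P_1(f=0),\qquad\mathcal E^\tau(f)=L^\tau(f)-L^\tau(f_{\theta^\tau})\ge0.
\]
The quantities $R+\tau\D$ and $\sum_aL_a^\tau$ differ by a constant, so $d_E=\sum_a\mathcal E_a^{\tau^\star_\delta}$. A sequence $\theta=(v,c)$ is called \emph{regular at $\tau$ with scale $\epsilon\to0$} if
\[
\|v-u\|=O(\epsilon),\qquad\ip{v-u}u=o(\epsilon),\qquad c-t(\tau)=o(\epsilon).
\]
For random $\theta$, these are read as $\Op$ and $\op$.

\medskip\noindent\textbf{Validation processes.} Let $n_{k,a,y}$ be the size of class $(a,y)$ in fold $k$. For $i$ in that class, put
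\[
\chi_i=\begin{cases}1+\tau^\cv b_a|I_k|/n_{k,a,0},&y=0,\\ 1-\tau^\cv s_a|I_k|/n_{k,a,1},&y=1.\end{cases}
\]
Thus $n_{k,a,y}\chi_i=|I_k|\,p_{a,y}(\tau^\cv)+O(\sqrt n\log n)$. With $\theta_a^\cv=(u_a,t_a^\cv)$, define
\[
M_{k,a}(f)=\sum_{i\in I_k:\,A_i=a}\chi_i\big[\indc\{f(Z_i)\ne Y_i\}-\indc\{f_{\theta_a^\cv}(Z_i)\ne Y_i\}\big],\qquad\G_{k,a}(\theta)=M_{k,a}(f_\theta)-\E M_{k,a}(f_\theta),
\]
where the expectation is taken with $\theta$ held fixed.

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

\begin{proof}
The disparity bound follows from \eqref{eq:dkw} below. Choose a deterministic $\epsilon_n\to0$ with $e(\bJ)\le\epsilon_n$ w.h.p. By Lemma~\ref{l:cal}, in each group $\wh f_{\bJ}$ is a half-space with direction $\wh v_{a,J_a}$ that is regular at $\tau^\star_\delta$ with scale $e(\bJ)$. Lemma~\ref{l:half}(ii) gives
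\[
d_E(\wh f_{\bJ},f^\star_\delta)=\sum_a\omega_a^\star\|\wh v_{a,J_a}-u_a\|^2+\op\{e(\bJ)^2\},
\]
and Lemma~\ref{l:path}(ii) completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:limit}}\label{app:main}

\begin{proof}
\textbf{Step 1: reduction to weighted errors.} Let $\wh\D_k$ be the empirical disparity on $I_k$. For any $\{0,1\}$-valued classifier $f$,
\[
\sum_{i\in I_k}\indc\{f(X_i,A_i)\ne Y_i\}+|I_k|\tau^\cv\wh\D_k(f)=\sum_{i\in I_k}\chi_i\indc\{f(X_i,A_i)\ne Y_i\}+|I_k|\tau^\cv(s_0+s_1).
\]
Hence there is a random variable $\CV^\star$, not depending on $\bJ$, such that
\begin{equation}\label{eq:ident}
\CV(\bJ)-\CV^\star=\sum_{k,a}M_{k,a}(\wh f^{(k)}_{\bJ})+\sum_k|I_k|\big\{|\tau^\cv|\delta^\cv-\tau^\cv\wh\D_k(\wh f^{(k)}_{\bJ})\big\}.
\end{equation}
The last sum is read as zero if $\tau^\cv=0$. It is non-negative because $\wh f^{(k)}_{\bJ}$ is calibrated on $I_k$.

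\medskip\noindent\textbf{Step 2: local expansion.} Let $\epsilon_n\to0$. The statements in this step are uniform over $e(\bJ)\le\epsilon_n$. By Lemma~\ref{l:cal}, the last sum in \eqref{eq:ident} is $\Op(1)$. By the same lemma, in group $a$ the classifier $\wh f^{(k)}_{\bJ}$ is a half-space $\wh\theta_{k,a,\bJ}$ that is regular at $\tau^\cv$ with scale $e(\bJ)$. For fixed $\theta$ near $\theta_a^\cv$, Lemma~\ref{l:half}(i) gives
\[
\E M_{k,a}(f_\theta)=|I_k|\,\mathcal E_a^{\tau^\cv}(f_\theta)+O(|\theta-\theta^\cv_a|\sqrt n\log n).
\]
Since $e(\bJ)\ge n^{-1/3}$, Lemmas~\ref{l:half}(ii) and~\ref{l:path}(ii) yield
\begin{equation}\label{eq:local}
\CV(\bJ)-\CV^\star=n\mathcal Q(\bJ)+\sum_{k,a}\G_{k,a}(\wh\theta_{k,a,\bJ})+\op\{ne(\bJ)^2\}.
\end{equation}
Apply Lemma~\ref{l:mod} with $x=1$ and $\epsilon=2^ln^{-1/3}\le\epsilon_0$, $l\ge0$. As $\G_{k,a}(\theta^\cv_a)=0$, the sum $\sum_l2^{-l}\sup_{\Theta(2^ln^{-1/3})}|\G_{k,a}|$ has conditional expectation $O(n^{1/3})$ w.h.p. Therefore
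\begin{equation}\label{eq:peel}
\G_{k,a}(\wh\theta_{k,a,\bJ})=\Op\{n^{2/3}e(\bJ)\}.
\end{equation}

\medskip\noindent\textbf{Step 3: consistency.} Let $\bJ^\circ$ minimise $\mathcal Q$ on $\mathcal J_n$. Then $\mathcal Q(\bJ^\circ)\lesssim n^{-r/(r+1)}$, so $\CV(\bJ^\circ)-\CV^\star=\op(n)$ by Step~2. On the other hand, \eqref{eq:ident} and \eqref{eq:dkw} give, uniformly over all $\bJ$,
\[
\CV(\bJ)-\CV^\star\ge\sum_{k,a}|I_k|\,\mathcal E_a^{\tau^\cv}(\wh f^{(k)}_{\bJ})+\op(n).
\]
Fix $x>0$ and a group. Only finitely many $J$ have $B(J)\ge x$. For each of them, the projection on the first $J$ empirical eigenfunctions converges to $\Pi_J$ in probability, because $\|\wh K-K\|=\op(1)$ and $\lambda_J>\lambda_{J+1}$. Thus $\|(I-\Pi_J)\wh v_J\|/\|\wh v_J\|=\op(1)$, and
\[
|\ip{\wh v_J}u|/\|\wh v_J\|\le(\Delta^2-x)^{1/2}+\op(1).
\]
By Lemma~\ref{l:half}(iii), the corresponding $\mathcal E_a^{\tau^\cv}$ is bounded away from zero w.h.p., whatever the threshold. Such a level is therefore not selected, w.h.p. As $x$ is arbitrary and $\bar J=o(n)$, we obtain $\wh e:=e(\wh\bJ)=\op(1)$.

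\medskip\noindent\textbf{Step 4: rates.} Choose $\epsilon_n\to0$ so slowly that Step~2 applies to $\bJ^\circ$ and, w.h.p., to $\wh\bJ$. Note that $e^2\asymp\mathcal Q+n^{-2/3}$, so $e(\bJ^\circ)\lesssim\wh e$. From $\CV(\wh\bJ)\le\CV(\bJ^\circ)$, \eqref{eq:local} and \eqref{eq:peel},
\[
\mathcal Q(\wh\bJ)\le\mathcal Q(\bJ^\circ)+\op(\wh e^{\,2})+\Op(n^{-1/3}\wh e).
\]
If $r\ge2$, this gives $\wh e=\Op(n^{-1/3})$. If $r<2$ and Assumption~\ref{a:exact} holds, then $\mathcal Q(\bJ^\circ)\asymp n^{-r/(r+1)}\gg n^{-2/3}$, and it gives $\mathcal Q(\wh\bJ)/\mathcal Q(\bJ^\circ)\to1$ in probability. The first part of Theorem~\ref{thm:rate} now follows from $B_a(J)\asymp J^{-r}$ and Proposition~\ref{prop:risk}.

\medskip\noindent\textbf{Step 5: the limit process.} From now on $r>2$. Since $B_a(J)\wedge(J/n)\lesssim n^{-r/(r+1)}=o(n^{-2/3})$, we have, uniformly in $J$,
\begin{equation}\label{eq:parts}
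n^{2/3}B_a(J)=T_a(J)^-+o(1),\qquad n^{2/3}\,\frac{\kappa_aJ}{qn}=T_a(J)^++o(1).
\end{equation}
By Lemma~\ref{l:path}(ii), uniformly over levels for which $T_a$ lies in a bounded set,
\begin{equation}\label{eq:spiral}
n^{2/3}\|\wh v^{(k)}_{a,J}-u_a\|^2=|T_a(J)|+\op(1),\qquad n^{2/3}\|\wh v^{(k)}_{a,J}-\wh v^{(k)}_{a,J'}\|^2=|T_a(J)-T_a(J')|+\op(1).
\end{equation}
Let $\mathbf T(\bJ)=(T_0(J_0),T_1(J_1))$ and $\Gamma_n=\mathbf T(\mathcal J_n)$, and define
\[
\Psi_n\{\mathbf T(\bJ)\}=n^{-1/3}\{\CV(\bJ)-\CV^\star\},\qquad\wh W_a(J)=n^{-1/3}\sum_k\G_{k,a}(\wh v^{(k)}_{a,J},t_a^\cv).
\]
On bounded subsets of $\Gamma_n$, the threshold of $\wh\theta_{k,a,\bJ}$ is $t_a^\cv+\op(n^{-1/3})$. By Lemma~\ref{l:mod}, it may be replaced by $t_a^\cv$ in \eqref{eq:local} at a cost of $\op(n^{1/3})$. Hence, uniformly on bounded sets,
\[
\Psi_n\{\mathbf T(\bJ)\}=\sum_a\{\omega_a^\cv|T_a(J_a)|+\wh W_a(J_a)\}+\op(1).
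\]
By \eqref{eq:spiral} and Lemma~\ref{l:mod}, $\Psi_n$ is asymptotically equicontinuous in probability on bounded sets. By Lemma~\ref{l:clt}, its values at finitely many convergent sequences of points converge jointly to the values of $\Psi$ at the limits.

\medskip\noindent\textbf{Step 6: convergence of the minimiser.} Every subsequence has a further subsequence along which $\Gamma_n$ converges to a closed set $\Gamma$ \citep[Theorem~4.18]{rockafellar1998}. This means that each point of $\Gamma$ is a limit of points of $\Gamma_n$, and that all cluster points of such sequences lie in $\Gamma$. Work along this subsequence. Taking $J_0=J_1=\lceil xqn^{1/3}\rceil$ with $x>0$ shows that $\Gamma$ contains the ray $\{x(\kappa_0,\kappa_1):x\ge0\}$.

Almost surely $W(x)=o(|x|)$ as $|x|\to\infty$, so $\Psi$ attains its minimum on $\Gamma$. The minimiser $\xi$ is unique by Lemma~\ref{l:argmin}(i). Let $\mathrm{pr}_n$ map a point of $\Gamma$ to a nearest point of $\Gamma_n$. It converges to the identity uniformly on compact sets, so $\Psi_n\circ\mathrm{pr}_n\rightsquigarrow\Psi$ uniformly on compact subsets of $\Gamma$. By Step~4, $\mathbf T(\wh\bJ)=\Op(1)$. A point of $\Gamma$ nearest to $\mathbf T(\wh\bJ)$ is therefore within $\op(1)$ of it, and by equicontinuity it minimises $\Psi_n\circ\mathrm{pr}_n$ up to $\op(1)$. Lemma~\ref{l:argmin}(ii) gives $\mathbf T(\wh\bJ)\rightsquigarrow\xi$. By Proposition~\ref{prop:risk} and \eqref{eq:parts}, jointly with this,
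\begin{equation}\label{eq:risklimit}
n^{2/3}d_E(\wh f_{\wh\bJ},f^\star_\delta)\rightsquigarrow\sum_a\omega_a^\star\{\xi_a^-+(q/\wt q)\xi_a^+\}.
\end{equation}

We claim that $\xi\ne0$ almost surely. On a ray, $\Psi$ has the law of $x\mapsto C_1x+C_2W(x)$ with $C_1,C_2>0$. Fix $L$ and evaluate it at $x=\rho^l$, $l\in[L]$. As $\rho\downarrow0$, these values divided by $C_2\rho^{l/4}$ converge to $L$ independent standard normal variables, since their means and correlations tend to zero. Thus $\Psi$ is non-negative on the ray with probability at most $2^{-L}$, for every $L$. As $\Psi(0)=0$, the claim follows.

The limit in \eqref{eq:risklimit} therefore lies in $(0,\infty)$ almost surely. Since the original subsequence was arbitrary, the second part of Theorem~\ref{thm:rate} follows.

\medskip\noindent\textbf{Step 7: identification of $\Gamma$.} Suppose that Assumption~\ref{a:exact} holds. If $T_a(J)$ stays bounded, then $J\to\infty$ and
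\[
T_a(J)=\kappa_a\frac J{qn^{1/3}}-\gamma_a\frac{n^{2/3}}{J^r}+o(1),
\]
where the smaller of the two terms tends to zero. For $x>0$, the levels $\lceil xqn^{1/3}\rceil$ and $\lceil(n^{2/3}/x)^{1/r}\rceil$ give the limits $\kappa_ax$ and $-\gamma_ax$. Hence the whole sequence $\Gamma_n$ converges to the set in Theorem~\ref{thm:limit}. With common tuning, $\xi\ne0$ implies $\xi_0\xi_1\ne0$. With separate tuning, each coordinate is minimised on its own, and the claim in Step~6 applies to each.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coin}}\label{app:coin}

\begin{proof}
The process $W(\sigma\,\cdot)$ has the law of $\sigma^{1/4}W$, and $\omega_a^\cv\sigma_a=\sqrt{\nu_a^\cv}\,\sigma_a^{1/4}$. With separate tuning, $(\xi_0,\xi_1)$ therefore has the law of $(\sigma_0U_0,\sigma_1U_1)$. The displayed convergence follows from \eqref{eq:parts} and Assumption~\ref{a:exact}. The variable $U$ is non-zero, and it is symmetric because $W(-\,\cdot)$ has the law of $W$. This proves the first part.

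With common tuning, the limiting exponent is $1/3$ or $2/(3r)$ according to the ray containing $\xi$. If $\gamma_0/\kappa_0=\gamma_1/\kappa_1$, then $\Gamma=-\Gamma$ and symmetry applies again. In general, fix $x\ne0$ on either ray and put $H=\Psi(x)-\E\Psi(x)$. Write $\Psi=\Psi^\perp+Hk(\cdot)$, where $k(x')=\mathrm{cov}\{\Psi(x'),H\}/\mathrm{var}(H)$ and $\Psi^\perp$ is independent of $H$. For $x'$ on the other ray,
\[
\mathrm{cov}\{W(x_a),W(x_a')\}=\tfrac12\{|x_a|^{1/2}+|x_a'|^{1/2}-(|x_a|+|x_a'|)^{1/2}\}\in[0,\tfrac12|x_a|^{1/2}].
\]
So $0\le k(x')\le1/2$, while $k(x)=1$, and $\Psi^\perp$ is bounded below on the other ray. Given $\Psi^\perp$, every sufficiently negative $H$ makes $\Psi(x)$ smaller than the infimum of $\Psi$ on the other ray. Both rays thus have positive probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}

\begin{proof}
Fix a group and a fold. For $v,v'\in\ell^2$, let $\check\Sigma(v,v')$ be the pooled sample covariance of $\ip v{g_i}$ and $\ip{v'}{g_i}$ in the fold, with the weights used in $\check K$. Let $\check g_y$ be the class means of the $g_i$ in the fold. The fold contributes $H(\wh v_J)$ to the criterion, where $H(v)=\check\Sigma(v,v)-2\ip v{u+\check g_1-\check g_0}$. We have
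\[
H(v)-H(u)=\|v-u\|^2+\{\check\Sigma(v-u,v+u)-\ip{v-u}{v+u}\}-2\ip{v-u}{\check g_1-\check g_0}.
\]
Condition on the training set, apply Lemma~\ref{l:KL} in the span of $\wh v_J$ and $u$, and use a Gaussian tail bound and a union bound over $J$. The last two terms at $v=\wh v_J$ are then $\Op(\ell_n)\|\wh v_J-u\|(1+\|\wh v_J\|)$, uniformly in $J$.

By Lemma~\ref{l:path}(ii), $\|\wh v_J-u\|^2=\{1+\op(1)\}\varrho(J)$ uniformly in $J$, and $\varrho(J)\gtrsim n^{-r/(r+1)}\gg\ell_n^2$. Up to a term free of $J$, the criterion is therefore $V\{1+\op(1)\}\varrho(J)$. Thus $\varrho(\check J)/\min_J\varrho(J)\to1$ in probability. Minimising $\gamma J^{-r}+\kappa J/(qn)$ gives the formula for $\check J_a$, and Proposition~\ref{prop:risk} gives the rest.
\end{proof}

\section{Auxiliary results for thresholds and validation errors}\label{app:aux}

\subsection{Gaussian half-spaces}

\begin{lemma}\label{l:half}
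The following hold for $y\in\{0,1\}$, with (i) and (ii) uniform over $\tau$ in compact subsets of $\mathcal T$.
\begin{enumerate}[label=(\roman*)]
\item For $\theta,\theta'$ in a fixed small neighbourhood of $\theta^\tau$, $P_y(f_\theta\ne f_{\theta'})\lesssim|\theta-\theta'|$.
\item If $\theta=(v,c)$ and $\theta'=(v',c')$ are regular at $\tau$ with scale $\epsilon$, then
\begin{gather*}
P_y(f_\theta=1)=P_y(f_{\theta^\tau}=1)+o(\epsilon),\qquad\mathcal E^\tau(f_\theta)=\omega(\tau)\|v-u\|^2+o(\epsilon^2),\\
P_y(f_\theta\ne f_{\theta'})=\sqrt{\frac8\pi}\,\frac{\omega(\tau)}{p_y(\tau)}\,\|v-v'\|+o(\epsilon).
\end{gather*}
\item For each $d_0<\Delta$, $\mathcal E^\tau(f)$ is bounded away from zero over all classifiers $f$ that are functions of some $\ip vZ$ with $|\ip vu|\le d_0\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=\ip vu/\|v\|$ and $x=c/\|v\|$. Then $P_y(f_\theta=1)=\Phi\{(y-1/2)d-x\}$ and
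\[
L^\tau(f_\theta)=\Lambda(d,x):=p_0\Phi(-d/2-x)+p_1\Phi(-d/2+x).
\]
Since $p_0\varphi(\Delta/2+t/\Delta)=p_1\varphi(\Delta/2-t/\Delta)=2\Delta\omega$, the gradient of $\Lambda$ at $(\Delta,t/\Delta)$ is $(-2\Delta\omega,0)$, and the density of $\ip uZ$ at $t$ under $P_y$ is $2\omega/p_y$. For regular $\theta$, we have $\|v\|=\Delta+o(\epsilon)$, and the component of $v$ orthogonal to $u$ has squared norm $\|v-u\|^2+o(\epsilon^2)$. Hence
\[
x=t/\Delta+o(\epsilon),\qquad d=\Delta-\|v-u\|^2/(2\Delta)+o(\epsilon^2).
\]
Taylor's formula gives the first two claims of (ii).

Let $H=\ip vZ-c$ and $\rho=\ip{v'-v}v/\|v\|^2$. Then $\ip{v'}Z-c'=(1+\rho)H+H^\perp$, where $H^\perp$ is Gaussian and independent of $H$. Both $\rho$ and $\{\E(H^\perp)^2\}^{1/2}$ are $O(|\theta-\theta'|)$. The classifiers differ when $H$ lies between $0$ and $-H^\perp/(1+\rho)$. The density $p_H$ of $H$ is bounded and Lipschitz, so
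\[
P_y(f_\theta\ne f_{\theta'})=p_H(0)\,\E|H^\perp|+O(|\theta-\theta'|^2).
\]
This proves (i). In the regular case, $\rho$ and $\E H^\perp$ are $o(\epsilon)$, the standard deviation of $H^\perp$ is $\|v-v'\|+o(\epsilon)$, and $p_H(0)\to2\omega/p_y$. This proves the last claim of (ii).

For (iii), we may assume $d_0>0$. By the Neyman--Pearson lemma, $L^\tau(f)\ge\inf_x\Lambda(|d|,x)$. As $\Lambda$ is strictly decreasing in its first argument, this is at least $\Lambda(d_0,t/d_0)>\Lambda(\Delta,t/d_0)\ge L^\tau(f_{\theta^\tau})$.
\end{proof}

\subsection{Control of the calibrated thresholds}

Consider disjoint training and calibration sets with sizes of order $n$, and let $\wh P_{a,y}$ be the empirical class distributions of the latter. Conditioning on the training set, the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound give
\begin{equation}\label{eq:dkw}
\max_{a,y}\max_{J\in[\bar J]}\sup_{c\in\R}\big|(\wh P_{a,y}-P_{a,y})(\ip{\wh v_{a,J}}Z>c)\big|=\Op(\ell_n).
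\end{equation}

\begin{lemma}\label{l:cal}
Let $\epsilon_n\to0$ and $\delta\in(0,\infty]$. Uniformly over $\bJ\in[\bar J]^2$ with $e(\bJ)\le\epsilon_n$, Fair-FLDA is w.h.p.\ in each group a half-space with direction $\wh v_{a,J_a}$, regular at $\tau^\star_\delta$ with scale $e(\bJ)$. If $\tau^\star_\delta\ne0$, its empirical disparity is $\mathrm{sign}(\tau^\star_\delta)\delta+\Op(1/n)$. Under Assumption~\ref{a:exact}, the term $n^{-2/3}$ may be deleted from $e(\bJ)^2$.
\end{lemma}

\begin{proof}
Write $e=e(\bJ)$, $\tau^\star=\tau^\star_\delta$ and $\wh\D(\tau)=\wh\D(\wh g_\tau)$. With either definition, $e\gg n^{-1/2}\log n$. Take a compact interval $\mathcal T_0\subset\mathcal T$ whose interior contains $0$ and $\tau^\star$. For $\tau\in\mathcal T_0$, the classifier $\wh g_\tau$ in group $a$ has direction $\wh v_{a,J_a}$ and threshold $t_a(\tau)+\wh c_{a,J_a}+O(n^{-1/2}\log n)$. By Lemma~\ref{l:path}, it is regular at $\tau$. For the first claim it thus suffices to show that $\wh\tau-\tau^\star=\op(e)$, which is trivial for $\delta=\infty$.

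By \eqref{eq:dkw} and Lemma~\ref{l:half}(ii), $\varsigma:=\sup_{\mathcal T_0}|\wh\D-\D|=\op(e)$. On $\mathcal T_0$,
\[
\D'(\tau)=-2\sum_a\omega_a(\tau)\{s_a/p_{a,1}(\tau)+b_a/p_{a,0}(\tau)\}^2\le-c_0<0 .
\]
Since $s_1,b_1\ge0\ge s_0,b_0$, the step function $\wh\D$ is non-increasing. It is non-positive for large $\tau$ and non-negative for large $-\tau$. The calibration scores in a group are almost surely distinct, so its jumps are $O(1/n)$. Hence, for large $n$, $\wh\tau$ exists for every $\bJ$, and $\wh\D(\wh\tau)=\mathrm{sign}(\wh\tau)\delta+O(1/n)$ whenever $\wh\tau\ne0$.

Suppose that $\tau^\star\ge0$; the other case is symmetric. Then $\D(\tau^\star)\le\delta$, with equality if $\tau^\star>0$, and $\D(0)\ge-\delta$. Put $\varsigma'=2\varsigma/c_0$. We get w.h.p.\ $\wh\D(\tau^\star+\varsigma')\le\delta$ and $\wh\D(-\varsigma')\ge-\delta$, and also $\wh\D(\tau^\star-\varsigma')>\delta$ if $\tau^\star>0$. By monotonicity, $|\wh\tau-\tau^\star|\le\varsigma'+1/n=\op(e)$. Both claims follow.
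\end{proof}

\subsection{Fluctuations of the validation error}

Fix a fold $k$ and a group. Let $\Theta(\epsilon)$ consist of $\theta^\cv$ and of all points $(\wh v^{(k)}_J,c)$, with $J\in[\bar J]$ and $c\in\R$, at distance at most $\epsilon$ from $\theta^\cv$. Let $\E_k$ denote expectation given the data outside $I_k$.

\begin{lemma}\label{l:mod}
There is $\epsilon_0>0$ such that w.h.p., for all $\epsilon\in[n^{-1/3},\epsilon_0]$ and $x\in(0,1]$,
\[
\E_k\sup_{\theta,\theta'\in\Theta(\epsilon),\ |\theta-\theta'|\le x\epsilon}|\G_k(\theta)-\G_k(\theta')|\lesssim\sqrt{n\epsilon x\log(2/x)}+\log^2n .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:path}(iii), w.h.p.\ $\|\wh v_J-\wh v_{J'}\|^2$ is within a factor $2$ of $|\wh\Delta_J^2-\wh\Delta_{J'}^2|$ for all $J,J'$. The values $\wh\Delta_J^2$ occurring in $\Theta(\epsilon)$ then lie in an interval of length $8\epsilon^2$, and the thresholds lie in an interval of length $2\epsilon$. So $\Theta(\epsilon)$ is covered by $O(z^{-3})$ balls of radius $z\epsilon$, for every $z\in(0,1]$.

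Round the thresholds towards $t^\cv$ on the grid $t^\cv+n^{-1}\mathbb Z$. This changes $\G_k$ by at most a constant times one plus the number of validation scores in a cell. There are $O(n^2)$ pairs of a level and a cell, and each count has mean $O(1)$. The expected largest change is therefore $O(\log n)$.

It remains to treat a set of $O(n^2)$ points. By Lemma~\ref{l:half}(i), an increment of $\G_k$ over distance $z\epsilon$ is a sum of bounded independent centred terms with total variance $O(n\epsilon z)$. By Bernstein's inequality, the maximum modulus of $L$ such increments has expectation $O\{\sqrt{n\epsilon z\log(2L)}+\log(2L)\}$. Chain along nets at the scales $z_l=2^{-l}x$, stopping when $z_l\epsilon\le1/n$. There are $O(\log n)$ scales. Scale $l$ contributes $O\{\sqrt{n\epsilon z_l\log(2/z_l)}+\log n\}$, and the pairs of neighbouring points in the coarsest net obey the bound for $l=0$. The final links contribute $O(\log n)$. Summing proves the lemma.
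\end{proof}

Each fold is part of the training set of the others, so the terms of $\wh W_a$ are dependent. The next proof removes this dependence by resampling the curves close to the decision boundary. They determine the validation fluctuations, but have little effect on training.

\begin{lemma}\label{l:clt}
Let $r>2$. If $J_{a,l}\in[\bar J]$, $l\in[L]$, are deterministic levels with $T_a(J_{a,l})\to x_{a,l}$, then
\[
\big(\wh W_a(J_{a,l})\big)_{a,l}\rightsquigarrow\big(\sqrt{\nu_a^\cv}\,W_a(x_{a,l})\big)_{a,l}.
\]
\end{lemma}

\begin{proof}
The groups are independent, so we treat one of them.

\medskip\noindent\textbf{Step 1: resampling.} Consider the slab $\mathcal S=\{z:|\ip uz-t^\cv|\le n^{-1/4}\}$. Let $\mathcal N=\{i:Z_i\in\mathcal S\}$ and $\varpi_y=P_y(\mathcal S)\asymp n^{-1/4}$. Put $\wt Z_i=Z_i$ for $i\notin\mathcal N$, and draw $\wt Z_i$ independently from $P_{Y_i}(\cdot\mid\mathcal S)$ for $i\in\mathcal N$. The pairs $(Z_i,\wt Z_i)$ are independent, and each is exchangeable.

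Let $\zeta^{(k)}$ and $\wt\zeta^{(k)}$ be the sequences \eqref{eq:zeta} computed outside $I_k$ from the $Z_i$ and the $\wt Z_i$. Each coordinate of their difference is a sum of independent centred terms. Term $i$ has fourth moment $O(n^{-4})$ and vanishes unless $i\in\mathcal N$. By the Cauchy--Schwarz inequality, each coordinate has variance $O(n^{-9/8})$. Since $J_l\lesssim n^{1/3}$, Lemma~\ref{l:path}(i) shows that
\[
\wt v_{k,l}:=\Pi_{J_l}(u+\wt\zeta^{(k)})\qquad\text{satisfies}\qquad\|\wt v_{k,l}-\wh v^{(k)}_{J_l}\|=\op(n^{-1/3}).
\]
Both directions are independent of $(Z_i)_{i\in I_k}$. By Lemma~\ref{l:half}(i) and Chebyshev's inequality,
\[
\wh W(J_l)=n^{-1/3}\sum_k\G_k(\wt\theta_{k,l})+\op(1),\qquad\wt\theta_{k,l}=(\wt v_{k,l},t^\cv).
\]
The $\wt\theta_{k,l}$ are regular at $\tau^\cv$ with scale $n^{-1/3}$, and their directions satisfy \eqref{eq:spiral}.

\medskip\noindent\textbf{Step 2: restriction to the slab.} If $z\notin\mathcal S$ and $f_{\wt\theta_{k,l}}(z)\ne f_{\theta^\cv}(z)$, then $|\ip{\wt v_{k,l}-u}z|\ge n^{-1/4}$. As $\|\wt v_{k,l}-u\|=\Op(n^{-1/3})$, the set of such $z$ has $P_y$-probability at most $\exp(-n^{1/7})$ w.h.p. Its contribution to all the moments below is negligible. Moreover, $\wt v_{k,l}$ is independent of fold $k$, so w.h.p.\ only the indices in $\mathcal N$ contribute to $\sum_kM_k(f_{\wt\theta_{k,l}})$. Denote their contribution by $H_l$, and put $H_0=0$, $\wt\theta_{k,0}=\theta^\cv$ and $x_0=0$.

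\medskip\noindent\textbf{Step 3: conditional central limit theorem.} Condition on all the $\wt Z_i$. This fixes $\mathcal N$ and all the $\wt\theta_{k,l}$. The $Z_i$, $i\in\mathcal N$, are now independent across \emph{all} folds, with laws $P_{Y_i}(\cdot\mid\mathcal S)$. The number of them in fold $k$ and class $y$ is $n_{k,y}\varpi_y\{1+\Op(n^{-3/8})\}$, and conditioning on $\mathcal S$ divides probabilities by $\varpi_y$.

All the disagreement probabilities under $P_y$ are $\Op(n^{-1/3})$. The conditional mean of $H_l$ therefore differs from the centring in $\sum_k\G_k(\wt\theta_{k,l})$ by $\Op(n\cdot n^{-3/8}\cdot n^{-1/3})=\op(n^{1/3})$. For $0\le l,l'\le L$, the conditional variance of $H_l-H_{l'}$ is
\[
\{1+\op(1)\}\sum_{k,y}|I_k|\frac{p_y(\tau^\cv)^2}{\pi_{a,y}}P_y(f_{\wt\theta_{k,l}}\ne f_{\wt\theta_{k,l'}})+\Op(n\cdot n^{-2/3}\cdot n^{1/4}),
\]
where the last term accounts for the squared means. By Lemma~\ref{l:half}(ii) and \eqref{eq:spiral}, this equals $n^{2/3}\{\nu^\cv|x_l-x_{l'}|^{1/2}+\op(1)\}$. By polarisation, the conditional covariance matrix of $(n^{-1/3}H_l)_l$ converges in probability to that of $(\sqrt{\nu^\cv}W(x_l))_l$. The normalised summands are $O(n^{-1/3})$, so Lindeberg's theorem applies conditionally, and the lemma follows.
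\end{proof}

\section{Proofs for functional data estimation}\label{app:fda}

Fix a group and a training set of total size $N\asymp n$. Let $N_y$ be the size of class $y$ in this group, and let $N_\bullet=N_0+N_1$. Sums over $i$ run over these $N_\bullet$ observations. Define
\begin{equation}\label{eq:zeta}
\zeta=\bar g_1-\bar g_0-\frac1{N_\bullet}\sum_i\big(\ip u{g_i}g_i-u\big),\qquad\wh\Delta_J^2=\sum_{j\le J}\frac{\ip{\wh m}{\wh\phi_j}^2}{\wh\lambda_j}.
\end{equation}

\subsection{The truncation path}

\begin{lemma}\label{l:path}
Let $e_J^2=B(J)+J/n+n^{-2/3}$, where the last term may be deleted under Assumption~\ref{a:exact}. The following hold uniformly over $J,J'\in[\bar J]$.
\begin{enumerate}[label=(\roman*)]
\item $\|\wh v_J-\Pi_J(u+\zeta)\|+|\wh c_J|=\op(e_J)$.
\item $\|\wh v_J-u\|^2=B(J)+\kappa J/N+\op(e_J^2)$, $\ \ip{\wh v_J-u}u=-B(J)+\op(e_J)$, and
\[
\|\wh v_J-\wh v_{J'}\|^2=|B(J)-B(J')|+\kappa|J-J'|/N+\op(e_J^2+e_{J'}^2).
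\]
\item $\|\wh v_J-\wh v_{J'}\|^2=\{1+\op(1)\}|\wh\Delta_J^2-\wh\Delta_{J'}^2|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: concentration.} Let $\varepsilon_J=\sqrt{(J+\log n)/n}$ and $S_J=(K+\lambda_JI)^{1/2}$. Write $F=\wh K-K=K^{1/2}EK^{1/2}$, where $E$ is the infinite matrix
\[
E=\sum_y\frac{N_y}{N_\bullet}\Big\{\frac1{N_y-1}\sum_{i:Y_i=y}(g_i-\bar g_y)(g_i-\bar g_y)^\top-I\Big\}.
\]
Each inner sum has the law of an uncentred sum of $N_y-1$ terms. The operator $S_J^{-1}KS_J^{-1}$ has norm in $[1/2,1]$ and trace $O(J)$. Lemma~\ref{l:KL}, Gaussian concentration and a union bound give w.h.p., for all $L\le J\le\bar J$,
\begin{gather}
\|S_J^{-1}FS_J^{-1}\|+\|S_J^{-1}K^{1/2}\bar g_y\|\lesssim\varepsilon_J,\qquad|\ip{\Pi_Ju}{\bar g_y}|\lesssim\ell_n,\label{eq:conc1}\\
\|\Pi_{2J}(\bar g_1-\bar g_0-E\Pi_Lu-\zeta)\|\lesssim\varepsilon_J\{\sqrt{B(L)}+\varepsilon_J\}.\label{eq:conc2}
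\end{gather}
For \eqref{eq:conc2}, apply Lemma~\ref{l:KL} in the span of the first $2J$ coordinates and $u-\Pi_Lu$, which gives $\|\Pi_{2J}E(u-\Pi_Lu)\|\lesssim\varepsilon_J\sqrt{B(L)}$. Further, $Eu$ differs from the average in \eqref{eq:zeta} by bounded multiples of $N_y^{-2}\sum_{i:Y_i=y}\ip u{g_i}g_i$ and $\ip u{\bar g_y}\bar g_y$. Their projections by $\Pi_{2J}$ have norms $O(1/n)$ and $O(\ell_n\varepsilon_J)$.

\medskip\noindent\textbf{Step 2: linearisation.} Let $\mathcal R_J=\|S_J\{\wh w_J-K^{-1/2}\Pi_J(u+\zeta)\}\|$, which bounds the first term in (i). We apply Lemma~\ref{l:pert} with an integer $h\le J/2$ such that $J\varepsilon_J/(h+1)=o(1)$. In its notation, with $L=J-h$,
\[
z=K^{1/2}\{(I-\Pi_L)u+\bar g_1-\bar g_0-E\Pi_Lu\},\qquad K^{1/2}G(\wh m-Fw)=\Pi_J(u+\bar g_1-\bar g_0-E\Pi_Lu).
\]
On the range of $\Pi_J$ we have $\|x\|_+\le\sqrt2\|K^{1/2}x\|$. Hence $\|w\|_+\le\sqrt2\Delta$, and \eqref{eq:conc1} gives $\|z\|_-\lesssim\sqrt{B(L)}+\varepsilon_J$. Since $\alpha>1$,
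\[
\|\lambda_JK^{-1}w\|_+^2\le2\sum_{j\le J}(\lambda_J/\lambda_j)^2u_j^2\lesssim J^{-2}\sum_{j\le J}j^{1-r}\lesssim J^{-(r\wedge2)}\log n .
\]
By \eqref{eq:conc2} and Lemma~\ref{l:zeta},
\[
\|\Pi^{\mathrm{mid}}z\|_-\lesssim\sqrt{h(J^{-r-1}+n^{-1})}+\ell_n+\varepsilon_J\{\sqrt{B(L)}+\varepsilon_J\}.
\]
Using \eqref{eq:conc2} once more, we obtain w.h.p.
\begin{equation}\label{eq:rem}
\mathcal R_J\lesssim\frac{J\varepsilon_J}{h+1}\Big\{\sqrt{B(J-h)}+\varepsilon_J+J^{-(r\wedge2)/2}\sqrt{\log n}\Big\}+\sqrt{h(J^{-r-1}+n^{-1})}+\ell_n .
\end{equation}

\medskip\noindent\textbf{Step 3: choice of $h$.} For $J\le n^{1/(r+4)}$, take $h=0$. Then $\mathcal R_J\lesssim J^{3/2}n^{-1/2}\log n=o(J^{-r/2})$. For larger $J$, take $h=\lfloor\iota_nJ\rfloor$ with $\iota_n=(\bar J/n)^{1/4}\vee(1/\log n)$. Then $\varepsilon_J/\iota_n\to0$, $J^{-(r\wedge2)/2}\sqrt{\log n}/\iota_n\to0$ and $\ell_n=o(\sqrt{J/n})$, all uniformly. In both cases,
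\[
\mathcal R_J=\op(J^{-r/2}+\sqrt{J/n}).
\]
Under Assumption~\ref{a:exact} this is $\op(e_J)$, without the term $n^{-2/3}$. If we only know that $r>2$, it is $\op(e_J)$ for $J\ge n^{2/(3r)}$. For $J<n^{2/(3r)}$ we then use $h=0$, which is allowed because $J\varepsilon_J\to0$. Now \eqref{eq:rem} gives $\mathcal R_J\lesssim o(1)\sqrt{B(J)}+\varepsilon_J\sqrt{\log n}$, and the last term is $o(n^{-1/3})$.

Thus $\mathcal R_J=\op(e_J)$ in all cases. By \eqref{eq:conc1} and Lemma~\ref{l:zeta},
\[
|\wh c_J|\lesssim\ell_n+\varepsilon_J(\mathcal R_J+\|\Pi_J\zeta\|)=\op(e_J).
\]
This proves (i). Part (ii) follows from (i), Lemma~\ref{l:zeta} and $\ell_n=o(e_J)$.

\medskip\noindent\textbf{Step 4: orthogonal increments.} The vector $x=\wh w_J-\wh w_{J'}$ lies in the span of the first $\bar J$ empirical eigenfunctions, and $\ip x{\wh Kx}=|\wh\Delta_J^2-\wh\Delta_{J'}^2|$. By \eqref{eq:conc1} at level $\bar J$, w.h.p.\ $S_{\bar J}^2\preceq2(\wh K+\lambda_{\bar J}I)$ and $\wh\lambda_{\bar J}\ge\lambda_{\bar J}/2$. Hence $\|S_{\bar J}x\|^2\le6\ip x{\wh Kx}$ and $|\ip x{Fx}|\lesssim\varepsilon_{\bar J}\ip x{\wh Kx}$. Since $\|\wh v_J-\wh v_{J'}\|^2=\ip x{Kx}$, this proves (iii).
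\end{proof}

\subsection{The linear term}

\begin{lemma}\label{l:zeta}
W.h.p., for all $0\le J'<J\le n$ and $\Pi=\Pi_J-\Pi_{J'}$,
\[
\|\Pi\zeta\|=\{1+\op(1)\}\sqrt{\kappa(J-J')/N}+O(\ell_n),\qquad|\ip{\Pi u}\zeta|\lesssim\ell_n\|\Pi u\|,
\]
where the $\op(1)$ term does not depend on $J,J'$.
\end{lemma}

\begin{proof}
We have $\zeta=u+\sum_i\psi_ig_i$, where $\psi_i=(2Y_i-1)/N_{Y_i}-\ip u{g_i}/N_\bullet$. The components $g_i-\ip u{g_i}u/\Delta^2$ are independent of all the $\ip u{g_i}$. Moreover, $N\sum_i\psi_i^2\to\kappa$ in probability and $1+\sum_i\psi_i\ip u{g_i}/\Delta^2=\Op(n^{-1/2})$. Therefore $\zeta$ has the law of
\[
\Big(\sum_i\psi_i^2\Big)^{1/2}g+\Op(n^{-1/2})\,u,
\]
where $g$ is a standard Gaussian sequence. By Gaussian concentration and a union bound, w.h.p.\ $\big|\|\Pi g\|-\sqrt{J-J'}\big|\lesssim\sqrt{\log n}$ and $|\ip{\Pi u}g|\lesssim\|\Pi u\|\sqrt{\log n}$ for all $J,J'$.
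\end{proof}

\subsection{Perturbation of the truncated inverse}

The next lemma is deterministic. It measures the perturbation in a relative norm, in the spirit of \citet{jirak2020}, and sets aside a band of indices around $J$. Individual eigenfunctions then need not be estimated consistently.

Fix integers $J\ge1$ and $0\le h\le J/2$. Let
\[
\Pi^{\mathrm{lo}}=\Pi_{J-h},\qquad\Pi^{\mathrm{mid}}=\Pi_{J+h}-\Pi_{J-h},\qquad\Pi^{\mathrm{hi}}=I-\Pi_{J+h}.
\]
Write $S=(K+\lambda_JI)^{1/2}$, $\|x\|_\pm=\|S^{\pm1}x\|$, $G=K^{-1}\Pi_J$, $F=\wh K-K$, $\vartheta=\|S^{-1}FS^{-1}\|$ and $\epsilon=(h+1)/J$.

\begin{lemma}\label{l:pert}
Let $w=K^{-1}\Pi^{\mathrm{lo}}m$ and $z=\wh m-\wh Kw$. If $\vartheta/\epsilon$ is at most a sufficiently small constant, then
\[
\|\wh w_J-G(\wh m-Fw)\|_+\lesssim\frac\vartheta\epsilon\big(\|z\|_-+\|\lambda_JK^{-1}w\|_+\big)+\|\Pi^{\mathrm{mid}}z\|_- .
\]
\end{lemma}

\begin{proof}
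Let $\wh G=\sum_{j\le J}\wh\lambda_j^{-1}\wh\phi_j\otimes\wh\phi_j$ and $Q=I-\wh G\wh K$. Thus $\wh w_J=\wh G\wh m$, and $Q$ is an orthogonal projection commuting with $\wh K$. From $(1-\vartheta)S^2\preceq\wh K+\lambda_JI\preceq(1+\vartheta)S^2$ and the min-max principle, $|\wh\lambda_j-\lambda_j|\le\vartheta(\lambda_j+\lambda_J)$. It follows that
\[
\|SQ\|^2\lesssim\lambda_J,\qquad\|S\wh G^{l+1}S\|\lesssim\wh\lambda_J^{-l}\quad(l\ge0).
\]
By the spacing condition, $\lambda_{J-h}-\lambda_{J+1}$ and $\lambda_J-\lambda_{J+h+1}$ are both $\gtrsim\epsilon\lambda_J$. Hence both $\wh\lambda_{J+1}/\lambda_{J-h}$ and $\lambda_{J+h+1}/\wh\lambda_J$ are at most $1-c\epsilon$, for a constant $c>0$.

\medskip\noindent\textbf{Step 1: low indices.} Let $x$ lie in the range of $\Pi^{\mathrm{lo}}$. Iterating $Qx=\wh KQK^{-1}x-QFK^{-1}x$ gives
\[
Qx=-\sum_{l\ge0}\wh K^lQFK^{-l-1}x .
\]
Term $l$ has $\|\cdot\|_+$-norm at most $\|SQ\|^2\,\vartheta\,(\wh\lambda_{J+1}/\lambda_{J-h})^l\|K^{-1}x\|_+$. Therefore
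\begin{equation}\label{eq:leak}
\|Qx\|_+\lesssim(\vartheta/\epsilon)\|\lambda_JK^{-1}x\|_+\le(\vartheta/\epsilon)\|x\|_+ .
\end{equation}
Also $(\wh G-G)Kx=-Qx-\wh GFx$ and $\|x\|_+\le2\|Kx\|_-$. Thus $\|S(\wh G-G)\Pi^{\mathrm{lo}}S\|\lesssim\vartheta/\epsilon$.

\medskip\noindent\textbf{Step 2: high indices.} Since $\wh G=\wh G^2\wh K$, we have $\wh G\Pi^{\mathrm{hi}}=\wh G(\wh G\Pi^{\mathrm{hi}})K+\wh G^2F\Pi^{\mathrm{hi}}$. Iterating gives
\[
\wh G\Pi^{\mathrm{hi}}=\sum_{l\ge0}\wh G^{l+2}F\Pi^{\mathrm{hi}}K^l .
\]
After multiplication by $S$ on both sides, term $l$ has norm $\lesssim\wh\lambda_J^{-l-1}\vartheta\lambda_J\lambda_{J+h+1}^l$. As $G\Pi^{\mathrm{hi}}=0$, we get $\|S(\wh G-G)\Pi^{\mathrm{hi}}S\|\lesssim\vartheta/\epsilon$.

\medskip\noindent\textbf{Step 3: combining the bounds.} On the middle band, use $\|S\wh GS\|+\|SGS\|\lesssim1$. Together with Steps~1 and~2, this gives
\[
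\|(\wh G-G)z\|_+\lesssim(\vartheta/\epsilon)\|z\|_-+\|\Pi^{\mathrm{mid}}z\|_- .
\]
Finally, $\wh w_J=w-Qw+\wh Gz$ and $G(\wh m-Fw)=w+Gz$. Their difference is $-Qw+(\wh G-G)z$, and \eqref{eq:leak} completes the proof.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[\citealp{koltchinskii2017}]\label{l:KL}
Let $H_1,\dots,H_N$ be independent centred Gaussian elements of a separable Hilbert space with covariance $\Sigma\ne0$. For $t\ge1$, put $x=\{\mathrm{tr}(\Sigma)/\|\Sigma\|+t\}/N$. With probability at least $1-\exp(-t)$,
\[
\Big\|\frac1N\sum_{i=1}^NH_i\otimes H_i-\Sigma\Big\|\le C\|\Sigma\|(\sqrt x\vee x),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Lemma 2.6 in \citealp{kim1990}; Theorem 3.2.2 in \citealp{vdv1996}]\label{l:argmin}
Let $\Psi$ be a Gaussian process with continuous paths on a closed set $\Gamma\subset\R^d$.
\begin{enumerate}[label=(\roman*)]
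\item If $\mathrm{var}\{\Psi(x)-\Psi(x')\}>0$ for all $x\ne x'$, then almost surely $\Psi$ attains its infimum at no more than one point.
\item Suppose that $\Psi$ almost surely has a unique minimiser $\xi$, and that $\Psi_n\rightsquigarrow\Psi$ in the supremum norm on every compact subset of $\Gamma$. If $\xi_n=\Op(1)$ and $\Psi_n(\xi_n)\le\inf_\Gamma\Psi_n+\op(1)$, then $\xi_n\rightsquigarrow\xi$.
\end{enumerate}
\end{lemma}

\end{document}
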